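# The price of model-agnosticism in estimating multi-valued treatment heterogeneous effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners estimate Conditional Average Treatment Effects (CATEs) by calling a supervised base-learner as a black box. For a binary treatment this restriction costs nothing, because the R-loss is a weighted least-squares loss. We determine its cost for any number of treatments. Suppose that the effects belong to a class of log-cardinality $D$, accessible through $Q$ weighted regressions, and measure the error over all pairs of treatments, weighted by their overlap. For every design with atomless covariates and every $Q\le e^{D/8}$, the minimax error of meta-learners is of order $\sqrt{\Gamma D/n}+\Gamma/Q$, where $\Gamma$ is an explicit functional of the propensity score. For $K+1$ equally likely treatments and $KD\le n$, this is $(\sqrt K+K/Q)D/n$, while exact minimization of the R-loss achieves $D/n$. A new doubly robust meta-learner attains the bound and improves the worst-case error of the DR-learner by a factor $\sqrt K$. The lower bound holds for randomized trials, adaptive calls and arbitrary supervised losses.

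## 1. Introduction

A meta-learner builds pseudo-outcomes and weights, passes them to a regression method, and combines the answers. Its appeal is that the regression method can be anything. With two treatments, nothing is lost in working this way: the R-learner of Nie and Wager (2021) is a single weighted regression, and it adapts to the available overlap.

Acharki et al. (2023) extended the main meta-learners to $K+1$ treatments and found that this picture breaks down. Their bounds for the pseudo-outcome learners deteriorate as $K$ grows. The generalized R-loss uses no inverse propensities, but it couples the $K$ effects. They observed that it is no longer a weighted regression problem, and restricted it to parametric models.

This leaves a basic question. Is the deterioration a defect of the known meta-learners, or a cost that every model-agnostic method must pay?

**Contributions.** We answer this question up to universal constants. With $K+1$ equally likely treatments, $n$ observations and an effect class of log-cardinality $D\le n/K$, the worst-case pairwise errors are

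$$
\underbrace{K\,\frac Dn}_{\text{best use of one regression}}\qquad
\underbrace{\sqrt K\,\frac Dn}_{\text{best meta-learner}}\qquad
\underbrace{\frac Dn}_{\text{exact R-loss minimizer}} .
$$

First, we construct the *anchored R-learner*. It attains the middle rate with about $\sqrt K$ weighted regressions. It allows any bounded class, convex or not, needs no overlap assumption, and depends on the nuisance errors only through their product.

Second, we prove that no meta-learner does better without exponentially many calls, and that the anchored R-learner is also optimal for every smaller budget.

Third, both bounds hold design by design. In general, the optimal error is the geometric mean of the best one-regression error and the unconstrained error. A gap appears as soon as there are three treatments.

## 2. Related work

**Meta-learners for CATE estimation.** The S-, T- and X-learners were studied by Künzel et al. (2019). Kennedy (2023) and Foster and Syrgkanis (2023) give oracle inequalities for the DR-learner and for orthogonal losses. These control the minimizer of a given loss, and do not ask which losses a regression routine can handle. Minimax rates for binary treatments are due to Kennedy et al. (2024) and Liu and Neykov (2026). Gu (2026) studies the optimal use of a black-box class for the nuisance functions. Our black box is the class of the effects, and our lower bound holds even when the nuisance functions of the R-loss are known.

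**Multiple treatments.** The generalized R-loss appears in Nie and Wager (2021) and Acharki et al. (2023). Kaddour et al. (2021) and Zhou et al. (2023) optimize related losses within specific model families. Carranza et al. (2023) assume an oracle for the R-loss in contextual bandits. Kramer et al. (2026) obtain minimax rates for mean potential outcomes with many treatments. For a general class accessed by regression, the guarantees we know of are $KD/n$, from the DR-learner, and the slow rate $\sqrt{D/n}$, from optimizing over the convex hull. We improve on both when $1\ll K\ll n/D$.

**Aggregation and oracle lower bounds.** Our iteration is a penalized Frank–Wolfe method (Jaggi, 2013), close to greedy Q-aggregation (Dai et al., 2012). The additional ingredient is a penalty centred at a pilot estimate and measured in a norm that regression can handle. Hiding a planted function among random decoys is a known device for oracle lower bounds; see Okoroafor (2026), and Hazan and Koren (2016) for a related model. Zhang et al. (2014) prove a gap between fast and computationally feasible rates in sparse regression.

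Section 3 states the problem and Section 4 defines the anchored R-learner. Section 5 presents and discusses the results, and Section 6 concludes. The appendices contain the proofs.

## 3. Problem setting

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,\dots,K\}$, treatment $0$ is the control, and $Y=Y(T)$. Write

$$
r_t(x)=\mathbb P(T=t\mid X=x),\qquad \mu_t(x)=\mathbb E[Y(t)\mid X=x],\qquad \tau(x,t)=\mu_t(x)-\mu_0(x).
$$

We call $(\mathbb P_X,r)$ the *design*. For a function $f(x,t)$, we abbreviate $f(X,t)$ by $f_t$.

**Assumption 3.1 (Unconfoundedness).** For every $t$, $|Y(t)|\le1$ and $Y(t)$ is independent of $T$ given $X$.

**Assumption 3.2 (Nuisance estimates).** The functions $\hat\mu_t$ and the probability vector $\hat r$ are fixed, or are fitted on an independent sample on which we condition. They satisfy $|\hat\mu_t|\le1$ and $\hat r_t/2\le r_t\le2\hat r_t$.

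We do not assume that the propensities are bounded below. With the convention $0/0=1$, put

$$
\Delta_r=\max_t|r_t/\hat r_t-1|,\qquad \Delta_\mu=\max_t|\hat\mu_t-\mu_t|,\qquad \delta^2=\mathbb E[\Delta_r^2\Delta_\mu^2].
$$

If $r$ is known, the choice $\hat r=r$ and $\hat\mu=0$ gives $\delta=0$.

**The error.** We use the overlap-weighted Precision in Estimation of Heterogeneous Effects (PEHE) over all pairs:

$$
\mathcal E(f)=\mathbb E\sum_{0\le k<l\le K}r_kr_l\big[(f_k-f_l)-(\tau_k-\tau_l)\big]^2=\mathbb E\operatorname{Var}(f_T-\tau_T\mid X).
$$

This is the excess generalized R-loss at the true nuisance functions. In the *balanced design* $r_t\equiv1/(K+1)$, it equals $K/(2K+2)$ times the average squared PEHE over all pairs of treatments.

**Meta-learners.** Let $\mathcal F$ be a class of functions $f(x,t)\in[-2,2]$ with $f(\cdot,0)=0$ and $\log|\mathcal F|\le D$, where $D\ge1$. A *call* to the base-learner submits finitely many points $(x_i,t_i)$, weights $w_i\ge0$ and labels $z_i$. It returns a minimizer over $\mathcal F$ of

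$$
\sum_iw_i\big(f(x_i,t_i)-z_i\big)^2 .
$$

The class may share structure across treatments. It may also be a product of one class per effect, in which case a call fits each effect separately.

A *meta-learner with $Q$ calls* is a randomized algorithm that has access to $\mathcal F$ only through at most $Q$ adaptively chosen calls. It sees each returned function in full, may perform any other computation, and may output any bounded function.

For a given design, $\mathfrak M_Q$ denotes the smallest worst-case value of $\mathbb E\,\mathcal E(\hat f)$ among meta-learners with $Q$ calls that know the design, $n$ and $D$. The worst case is over classes $\mathcal F$, tie-breaking rules of the base-learner, and outcome laws with $\tau\in\mathcal F$. The baseline $\mu_0$ is otherwise unrestricted.

**The design functional.** Define

$$
U=r_0(1-r_0),\qquad V=\sum_{k=1}^Kr_k(1-r_k),\qquad
\Gamma=\inf_{s\ge1}\Big\{\frac{sD}{n}+\mathbb E(V-sU)_+\Big\}.
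$$

Here $U$ measures the overlap between the control and the active treatments, while

$$
V-U=2\sum_{1\le k<l\le K}r_kr_l
$$

measures the overlap among the active treatments. The ratio $V/U$ acts as a local number of treatments. It equals $1$ for a binary treatment and $K$ in the balanced design.

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ means equality up to such constants.

## 4. A model-agnostic R-learner for multi-valued treatments

Put $\hat w_k=\hat r_k(1-\hat r_k)$, $\hat U=\hat w_0$ and $\hat V=\sum_{k\ge1}\hat w_k$. Define

$$
\tilde Y=Y-\sum_{t=0}^K\hat r_t\hat\mu_t,\qquad 
\Lambda f=\sum_{k=1}^K(\mathbf 1\{T=k\}-\hat r_k)f_k .
$$

The generalized R-loss is $\mathbb P_n(\tilde Y-\Lambda f)^2$, where $\mathbb P_n$ is the sample average. The learner has two parameters, $s\ge1$ and $Q\ge1$. Each call uses the points $(X_i,k)$ with $i\le n$ and $1\le k\le K$, omitting those of zero weight.

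### 4.1 The anchor: a weighted DR-learner

The first call uses the weights and pseudo-outcomes

$$
\omega_k=\hat w_k\min\{1,s\hat U/\hat V\},\qquad
Z_k=\hat\mu_k-\hat\mu_0+\Big(\frac{\mathbf 1\{T=k\}}{\hat r_k}-\frac{\mathbf 1\{T=0\}}{\hat r_0}\Big)(Y-\hat\mu_T).
$$

Let $f^{(0)}\in\mathcal F$ be the answer.

### 4.2 The anchored R-learner

For $j=1,\dots,Q-1$, set $\gamma_j=2/(j+3)$ and $\lambda_j=128\gamma_j$. Call the base-learner with weights $\hat w_k$ and pseudo-outcomes

$$
Z^{(j)}_k=f^{(0)}_k+\frac{\mathbf 1\{T=k\}-\hat r_k}{\lambda_j\hat w_k}\,\big(\tilde Y-\Lambda f^{(j-1)}\big).
$$

Let $g^{(j)}$ be the answer, and update

$$
f^{(j)}=(1-\gamma_j)f^{(j-1)}+\gamma_jg^{(j)} .
$$

The output is $\hat f=f^{(Q-1)}$. Every pseudo-outcome is centred at the same anchor $f^{(0)}$, and the weight $1/\lambda_j$ of the R-residual grows with $j$.

## 5. Theoretical analysis of the error bounds

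Let $\|h\|^2=\mathbb E\sum_{k\ge1}\hat w_kh_k^2$ and $\hat\Gamma_s=sD/n+\mathbb E(\hat V-s\hat U)_+$.

**Theorem 5.1 (Upper bound).** *Under Assumptions 3.1 and 3.2, for every $f^*\in\mathcal F$, the anchored R-learner satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le C\Big\{\mathcal E(f^*)+\frac{\|f^*-\tau\|^2+\hat\Gamma_s}{Q}+\frac{QD}{n}+\delta^2\Big\}.
$$

*If $\tau\in\mathcal F$, then also*

$$
\mathbb E\|\hat f-\tau\|^2\le C\big(\hat\Gamma_s+Q^2D/n+Q\delta^2\big),
$$

*and an exact minimizer of the R-loss over $\mathcal F$ has expected error at most $C(D/n+\delta^2)$.*

Assumption 3.2 gives $\hat V\le4V$ and $\hat U\ge U/4$, so $\inf_s\hat\Gamma_s\le16\Gamma$.

**Theorem 5.2 (Lower bound).** *Fix $K\ge1$ and a design with $\mathbb P_X$ atomless. Suppose that $D\ge40$, $\mathbb EV\ge D/n$ and $1\le Q\le e^{D/8}$. Then*

$$
\mathfrak M_Q\ge c\Big(\sqrt{\Gamma D/n}+\Gamma/Q\Big).
$$

*The bound remains true if a call may minimize $\sum_i\varphi_i(f(x_i,t_i))$ for arbitrary real functions $\varphi_i$, and if $\mathbb E[Y\mid X]$ is known to be zero. When $K=2$ and $\Gamma>2D/n$, it holds over product classes $\mathcal F_1\times\mathcal F_2$.*

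The condition $\mathbb EV\ge D/n$ only excludes designs in which the zero estimator already has error $O(D/n)$.

**Corollary 5.3 (Minimax error of meta-learners).** *Under the conditions of Theorem 5.2,*

$$
\boxed{\ \mathfrak M_Q\asymp\sqrt{\Gamma D/n}+\Gamma/Q\ }
$$

*Proof.* Apply Theorem 5.1 with $\hat r=r$, $\hat\mu=0$, $f^*=\tau$, an $s$ such that $\hat\Gamma_s\le2\Gamma$, and $\min\{Q,\lfloor\sqrt{n\Gamma/D}\rfloor\}$ calls. This number is at least one because $\Gamma\ge D/n$. ∎

**Corollary 5.4 (Dichotomy).** *Fix a design with $\mathbb P_X$ atomless, and let $D\ge40$ and $D/n\to0$. If $V\le sU$ almost surely for some finite $s$, then one call achieves error $O(D/n)$. Otherwise $(n/D)\mathfrak M_Q\to\infty$, uniformly over $Q\le e^{D/8}$.*

*Proof.* In the first case $\Gamma\le\max(s,1)D/n$. In the second, for every $s\ge1$,

$$
\Gamma\ge\min\{sD/n,\ \mathbb E(V-sU)_+\},
$$

and the expectation is positive. Hence $n\Gamma/D\to\infty$. ∎

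**Sketch of the proofs of Theorems 5.1 and 5.2.** The anchor is within squared distance $O(\Gamma)$ of $\tau$ in the norm $\|\cdot\|$. Shrinking towards it with strength $\lambda$ costs $\lambda\Gamma$ in bias and $D/(\lambda n)$ in noise. The iteration reaches $\lambda\asymp1/Q$ after $Q$ calls.

For the lower bound, two groups of treatments have effects that share a large common part and differ by a small contrast. The common part is visible essentially only through the control arm. The data are then informative about the *pair* of effects, but carry little information about either effect alone. A supervised loss treats the two effects separately, so it cannot single them out among decoys. Appendices A and B give the complete proofs.

**Remark 5.5.** Finiteness of $\mathcal F$ enters Theorem 5.1 only through a union bound in Lemma A.2. The variables in that lemma are Lipschitz in the sup norm, with constant $C$, or $Cs$ for the anchor. The theorem therefore also holds when $\mathcal F$ has a $1/n$-net of size $e^D$ in the sup norm and the minimizers exist.

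### 5.1 General comments and insights

**Two treatments.** Here $V=U$, so $\Gamma=D/n$ whatever the overlap. Model-agnosticism is free.

**Many balanced treatments.** Here $V=KU$ and $V\ge1/4$. For $KD\le n$, we have $\Gamma\asymp KD/n$ and

$$
\mathfrak M_Q\asymp\Big(\sqrt K+\frac KQ\Big)\frac Dn .
$$

About $\sqrt K$ calls are necessary and sufficient to reach the best rate. Further calls do not improve it until their number is exponential in $D$.

**Three treatments.** Let $r_1=r_2$ and $r_0\le1/3$. If $r_0\equiv\rho$, the best rate is $\min\{D/(n\sqrt\rho),\sqrt{D/n}\}$. If $r_0(X)$ is uniform on $[0,1/3]$, then $\mathbb E(V-sU)_+\asymp1/s$. One call then gives $(D/n)^{1/2}$, the best meta-learner gives $(D/n)^{3/4}$, and the R-loss minimizer gives $D/n$. These gaps occur even when each effect has its own class.

**No reference treatment.** Taking $r_0\equiv0$ gives the model $\mu_k(x)=\mu_0(x)+f(x,k)$ with an arbitrary baseline. When $\mathbb EV\asymp1$, the best rate is $\sqrt{D/n}$. An oracle for the R-loss is therefore strictly stronger than an oracle for regression on $(x,t)$.

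### 5.2 Specific comments for each meta-learner

**DR-learner.** With the weights of Section 4.1, it is optimal among meta-learners with one call. No other choice of pseudo-outcome, weights or supervised loss improves its worst-case rate.

**Generalized R-learner.** The case $Q=1$ turns the observation of Acharki et al. (2023) into an impossibility theorem: one weighted regression cannot reproduce the R-learner's rate. Identifiability is not the obstacle. Under overlap, $\mathcal E$ vanishes only at $\tau$ among functions with $f_0=0$.

**Anchored R-learner.** Its gain concerns comparisons among all treatments. It loses nothing on the criterion $\mathrm{mPEHE}^2=K^{-1}\sum_k\mathbb E(f_k-\tau_k)^2$ of Acharki et al., which involves only comparisons with the control. In the balanced design with known $r$, we have $\|f-\tau\|^2=V\cdot\mathrm{mPEHE}^2$. Taking $s=K$ and $Q\le\sqrt K$ in Theorem 5.1 gives $\mathbb E\,\mathrm{mPEHE}^2\le CKD/n$. For $KD\le n$, no estimator has a better worst-case rate on this criterion (Appendix B, Step 0).

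**Table 1.** Summary of worst-case pairwise errors.

| Method | Calls | Binary | Balanced, $KD\le n$ | General design |
|---|---|---|---|---|
| Weighted DR-learner | $1$ | $D/n$ | $KD/n$ | $\Gamma$ |
| Anchored R-learner | $Q\le\sqrt{n\Gamma/D}$ | $D/n$ | $KD/(Qn)$ | $\Gamma/Q$ |
| Best meta-learner | $\sqrt{n\Gamma/D}\le Q\le e^{D/8}$ | $D/n$ | $\sqrt K\,D/n$ | $\sqrt{\Gamma D/n}$ |
| Exact R-loss minimizer | not a meta-learner | $D/n$ | $D/n$ | $D/n$ |

## 6. Conclusion

We have determined the minimax error of meta-learners for multi-valued treatments as a function of the design, the size of the effect class and the number of calls. The deterioration with $K$ is partly avoidable and partly intrinsic: a factor $K$ can be reduced to $\sqrt K$, and no further.

The upper bound assumes that the base-learner solves its least-squares problem exactly. The lower bound is a worst case over classes and uses non-convex ones. It does not cover algorithms that exploit a description of $\mathcal F$, for instance by fitting a centred version of the class. Whether the same gap holds for all polynomial-time algorithms remains open.

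---

# Appendix

Appendix A proves Theorem 5.1 and Appendix B proves Theorem 5.2.

## A. Error estimation of the anchored R-learner

### Step 0. Set-up

Fix $f^*\in\mathcal F$. For $h$ with $h_0=0$, write

$$
|h|_R^2=\mathbb E(\Lambda h)^2,\qquad \|h\|_n^2=\mathbb P_n\sum_{k\ge1}\hat w_kh_k^2,\qquad \|h\|_\omega^2=\mathbb E\sum_{k\ge1}\omega_kh_k^2 .
$$

Let $L(f)=\mathbb E(\tilde Y-\Lambda f)^2$. These expectations are over a new observation.

**Lemma A.1.** *For all bounded $h$ and $f$ that vanish at $t=0$,*

$$
|h|_R^2\le4\|h\|^2,\qquad \mathcal E(f)\le|f-\tau|_R^2\le4\mathcal E(f),\tag{1}
$$

$$
\tfrac12|f-\tau|_R^2-8\delta^2\le L(f)-L(\tau)\le\tfrac32|f-\tau|_R^2+8\delta^2.\tag{2}
$$

*Proof.* Let $\bar h=\sum_t\hat r_th_t$, so that $\Lambda h=h_T-\bar h$. Write $\operatorname{Var}_r$ and $\operatorname{Var}_{\hat r}$ for variances over $t$ at fixed $X$. Assumption 3.2 gives

$$
\operatorname{Var}_r(h)\le\sum_tr_t(h_t-\bar h)^2\le2\operatorname{Var}_{\hat r}(h)\le4\operatorname{Var}_r(h).
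$$

Also,

$$
\operatorname{Var}_{\hat r}(h)=\sum_{k<l}\hat r_k\hat r_l(h_k-h_l)^2\le2\sum_{k\ge1}\hat w_kh_k^2 .
$$

Taking expectations proves (1).

Next, $\tilde Y-\Lambda\tau=(Y-\mu_T)+\sum_t\hat r_t(\mu_t-\hat\mu_t)$. The first term has mean zero given $(X,T)$, and the second is at most $\Delta_\mu$ in absolute value. Moreover,

$$
\big|\mathbb E[\Lambda h\mid X]\big|=\Big|\sum_t(r_t-\hat r_t)(h_t-\bar h)\Big|\le2\Delta_r\,\mathbb E[(\Lambda h)^2\mid X]^{1/2}.
$$

Hence $|\mathbb E[(\tilde Y-\Lambda\tau)\Lambda h]|\le2\delta|h|_R$. Expand $L(\tau+h)$ and use $4\delta|h|_R\le\frac12|h|_R^2+8\delta^2$ to obtain (2). ∎

### Step 1. Concentration and the error of the anchor

For $z>0$, put $\epsilon=(2D+z+2)/n$ and $A=\|f^{(0)}-f^*\|^2$.

**Lemma A.2.** *With probability at least $1-e^{-z}$, the following hold. For all $g\in\mathcal F$ and $f\in\operatorname{conv}\mathcal F$,*

$$
\big|(\mathbb P_n-\mathbb E)[(\tilde Y-\Lambda f)\Lambda(g-f^*)]\big|\le C\big(|g-f^*|_R\sqrt\epsilon+\epsilon\big).\tag{3}
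$$

*For all $g,g'\in\mathcal F$,*

$$
\tfrac12\|g-g'\|^2-C\epsilon\le\|g-g'\|_n^2\le2\|g-g'\|^2+C\epsilon.\tag{4}
$$

*Finally,*

$$
A\le C\big\{\|f^*-\tau\|^2+\delta^2+s\epsilon+\mathbb E(\hat V-s\hat U)_+\big\}.\tag{5}
$$

*Proof.* By Bernstein's inequality, a variable $\zeta$ with $|\zeta|\le B$ satisfies

$$
|(\mathbb P_n-\mathbb E)\zeta|\le C\big(\sqrt{\epsilon\,\mathbb E\zeta^2}+B\epsilon\big)
$$

with probability at least $1-2e^{-n\epsilon}$. We apply this to at most $3e^{2D}$ variables, so the total failure probability is at most $e^{-z}$.

For $f\in\mathcal F$, the variable in (3) is bounded by $48$ and has second moment at most $36|g-f^*|_R^2$. It is affine in $f$, so the bound extends to the convex hull.

The variable $\sum_k\hat w_k(g_k-g'_k)^2$ lies in $[0,16]$ and has second moment at most $16\|g-g'\|^2$. This gives (4).

For (5), let $h=g-f^*$ and

$$
\zeta_g=\sum_{k\ge1}\omega_k\big[(Z_k-g_k)^2-(Z_k-f^*_k)^2\big].
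$$

Put $\kappa=\sum_{k\ge1}\omega_k|h_k|$. Then

$$
|\zeta_g|\le C\Big(\kappa+\mathbf 1\{T=0\}\frac{\kappa}{\hat r_0}+\mathbf 1\{T\ge1\}\frac{\omega_T|h_T|}{\hat r_T}\Big).
$$

We have $\omega_k\le\hat r_k$ and $\sum_k\omega_k\le\min(1,s\hat r_0)$. Consequently

$$
\kappa\le4\min(1,s\hat r_0),\qquad \kappa^2\le\min(1,s\hat r_0)\sum_k\omega_kh_k^2 .
$$

Together with $r_t\le2\hat r_t$, these give $|\zeta_g|\le Cs$ and $\mathbb E\zeta_g^2\le Cs\|h\|_\omega^2$.

Wherever $\omega_k>0$, we have $\mathbb E[Z_k\mid X]=\tau_k+b_k$, where

$$
b_k=(r_k/\hat r_k-1)(\mu_k-\hat\mu_k)-(r_0/\hat r_0-1)(\mu_0-\hat\mu_0).
$$

Thus $\|b\|_\omega\le2\delta$ and

$$
\mathbb E\zeta_g\ge\tfrac12\|h\|_\omega^2-2\|f^*-\tau-b\|_\omega^2 .
$$

Since $\mathbb P_n\zeta_{f^{(0)}}\le0$, Bernstein's inequality yields

$$
\|f^{(0)}-f^*\|_\omega^2\le C\big(\|f^*-\tau\|^2+\delta^2+s\epsilon\big).
$$

Finally, $\sum_k(\hat w_k-\omega_k)=(\hat V-s\hat U)_+$ and $|f^{(0)}-f^*|\le4$, which gives (5). ∎

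We work on this event from now on.

### Step 2. Progress made by one call

Fix $j$. Abbreviate $f=f^{(j-1)}$, $g=g^{(j)}$, $\gamma=\gamma_j$, $\lambda=\lambda_j$ and $\xi=\tilde Y-\Lambda f$. Expanding the square shows that $g$ minimizes

$$
-2\,\mathbb P_n[\xi\Lambda g]+\lambda\|g-f^{(0)}\|_n^2
$$

over $\mathcal F$. Compare $g$ with $f^*$, and use

$$
\|g-f^{(0)}\|_n^2\ge\tfrac12\|g-f^*\|_n^2-\|f^{(0)}-f^*\|_n^2
$$

together with (4). This gives

$$
-2\,\mathbb P_n[\xi\Lambda(g-f^*)]\le\lambda\big(4A-\tfrac14\|g-f^*\|^2+C\epsilon\big).
$$

By (3), (1) and Young's inequality,

$$
-2\,\mathbb E[\xi\Lambda(g-f^*)]\le4\lambda A-\tfrac\lambda8\|g-f^*\|^2+C\epsilon(\lambda+1+1/\lambda).\tag{6}
$$

Since $L$ is quadratic,

$$
L(f^{(j)})=L(f)-2\gamma\,\mathbb E[\xi\Lambda(g-f)]+\gamma^2|g-f|_R^2,
$$

$$
-2\,\mathbb E[\xi\Lambda(f^*-f)]=L(f^*)-L(f)-|f^*-f|_R^2 .
$$

By (1), $|g-f|_R^2\le8\|g-f^*\|^2+2|f^*-f|_R^2$.

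Let $E_j=L(f^{(j)})-L(f^*)$ and combine these relations with (6). The terms in $|f^*-f|_R^2$ have total coefficient $2\gamma^2-\gamma\le0$. Since $\lambda=128\gamma$, we obtain

$$
E_j\le(1-\gamma_j)E_{j-1}-8\gamma_j^2\|g^{(j)}-f^*\|^2+512\gamma_j^2A+C\epsilon.\tag{7}
$$

### Step 3. Obtaining the error upper bound

Multiply (7) by $(j+2)(j+3)$ and sum over $1\le j\le Q-1$. The sum telescopes:

$$
(Q+1)(Q+2)E_{Q-1}+24\sum_{j=1}^{Q-1}\|g^{(j)}-f^*\|^2\le6E_0+CQA+CQ^3\epsilon.\tag{8}
$$

By (1) and (2), $E_0\le12A+3|f^*-\tau|_R^2+16\delta^2$. Applying (1) and (2) once more, to $\hat f$ and to $f^*$, gives

$$
\mathcal E(\hat f)\le C\big\{\mathcal E(f^*)+\delta^2+A/Q+Q\epsilon\big\}.
$$

Insert (5). The resulting bound is affine in $z$ and holds with probability at least $1-e^{-z}$. Integrating the tail proves the first claim.

Now let $f^*=\tau$. Then $E_{Q-1}\ge-8\delta^2$ by (2), and

$$
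\hat f=\frac{6f^{(0)}+\sum_{j=1}^{Q-1}2(j+2)g^{(j)}}{(Q+1)(Q+2)} .
$$

Convexity and (8) give $\|\hat f-\tau\|^2\le C(A+Q^2\epsilon+Q\delta^2)$. Inserting (5) and integrating proves the second claim.

Finally, let $g$ minimize the R-loss over $\mathcal F$. The difference of the losses of $g$ and $\tau$ at one observation is

$$
-2\big(\tilde Y-\Lambda\tfrac{g+\tau}2\big)\Lambda(g-\tau),
$$

and its sample average is nonpositive. By (3), $L(g)-L(\tau)\le C(|g-\tau|_R\sqrt\epsilon+\epsilon)$. Then (1) and (2) give $\mathcal E(g)\le C(\epsilon+\delta^2)$, and integration completes the proof. ∎

## B. Proof of the lower bound

In all constructions, $Y(t)\in\{-1,1\}$ has conditional mean $\mu_t(X)$ and is independent of $T$ given $X$. We use two elementary facts.

*Splitting the treatments.* Let $I$ be a set of treatments. At each $x$, it can be split measurably into two groups whose probabilities $p,p'$ satisfy

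$$
\tfrac12\sum_{k<l,\ k,l\in I}r_kr_l\le pp'\le\sum_{k<l,\ k,l\in I}r_kr_l.\tag{9}
$$

Indeed, a uniformly random split separates each pair with probability $1/2$. Take the first split, in a fixed order, that maximizes $pp'$.

*From estimation to signs.* Take disjoint cells $S_j$ of the covariate space and two disjoint groups of treatments, with probabilities $p(x)$ and $p'(x)$. Suppose that on $S_j$, we have $\tau_k-\tau_l=b\sigma_j$ for all $k$ in the first group and $l$ in the second, where $b>0$ and $\sigma_j=\pm1$. Put $\nu_j=\mathbb E[pp'\mathbf 1_{S_j}]$. Let $\hat\sigma_j$ be the sign of $\mathbb E[\mathbf 1_{S_j}\sum r_kr_l(f_k-f_l)]$, where the sum is over such pairs and the sign of zero is $+1$. Jensen's inequality gives

$$
\mathcal E(f)\ge b^2\sum_j\nu_j\mathbf 1\{\hat\sigma_j\ne\sigma_j\}.\tag{10}
$$

### Step 0. The statistical bound $D/n$

Apply (9) to all $K+1$ treatments. Let $p'$ be the probability of the group that contains the control, and $p$ that of the other group. Then $N_0=\mathbb E[pp']\ge\mathbb EV/4\ge D/(4n)$.

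Partition the covariate space into $m=\lfloor D\rfloor$ cells with $\nu_j=N_0/m$, and put $b^2=m/(64nN_0)\le1/16$. On $S_j$, let $\mu_t=-pb\sigma_j$ in the control's group and $\mu_t=p'b\sigma_j$ in the other group. Then $\mathbb E[Y\mid X]=0$.

The resulting effects form a fixed class of size $2^m\le e^D$, so calls reveal nothing about $\sigma$. For $|a|\le1/4$, the Kullback–Leibler divergence between signs of means $a$ and $-a$ is at most $5a^2$. Flipping one $\sigma_j$ therefore changes the sample law by a divergence of at most $5nb^2N_0/m=5/64$.

Under the uniform prior, Pinsker's inequality shows that each sign is misestimated with probability at least $0.4$. By (10), $\mathfrak M_Q\ge0.4\,b^2N_0\ge cD/n$.

In the balanced design with $KD\le n$, the same argument applies with the control alone in its group. Then $N_0=U\ge1/(4K)$, and all active effects equal $b\sigma_j$ on $S_j$. This gives $\mathbb E\,\mathrm{mPEHE}^2\ge0.4\,b^2\ge cKD/n$, as claimed in Section 5.2.

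### Step 1. A region with few controls

We claim that there is a set $S$ such that

$$
\mathbb E[U\mathbf 1_S]\le D/n,\qquad \Gamma\le D/n+G,\qquad\text{where }G=\mathbb E[(V-U)\mathbf 1_S].\tag{11}
$$

The function $s\mapsto\mathbb E[U\mathbf 1\{V>sU\}]$ is right-continuous and decreases to zero. Let $s_0$ be the smallest $s\ge1$ at which it is at most $D/n$.

If $s_0=1$, take $S=\{V>U\}$. Otherwise $\mathbb E[U\mathbf 1\{V\ge s_0U\}]\ge D/n$. Since $\mathbb P_X$ is atomless, some $S$ between $\{V>s_0U\}$ and $\{V\ge s_0U\}$ satisfies $\mathbb E[U\mathbf 1_S]=D/n$. Then

$$
\Gamma\le s_0D/n+\mathbb E[(V-s_0U)\mathbf 1_S]=\mathbb E[V\mathbf 1_S]=D/n+G .
$$

If $G\le D/n$, then $\Gamma\le2D/n$ and Step 0 proves the theorem. Assume from now on that $G>D/n$, so that $\Gamma\le2G$. It suffices to prove the two lower bounds $c\sqrt{GD/n}$ and $cG/Q$.

### Step 2. The hard instances

Apply (9) to the active treatments. This gives groups $I_+(x)$ and $I_-(x)$ whose probabilities satisfy

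$$
(V-U)/4\le p_+p_-\le(V-U)/2 .
$$

For $K=2$, take $I_+=\{1\}$ and $I_-=\{2\}$.

Partition $S$ into $M$ cells of equal probability, where $M$ will be taken large. For $a^+,a^-\in\mathbb R^M$, let $f[a^+,a^-](x,k)$ equal $a^\pm_j$ when $x\in S_j$ and $k\in I_\pm(x)$, and zero otherwise.

We use two versions of the construction, with

$$
\beta^2=10^{-4}\sqrt{D/(nG)}\quad\text{(version I)},\qquad\beta^2=10^{-4}/Q\quad\text{(version II)}.
$$

**The true effects.** Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Independently, let $u_1,\dots,u_M$ be independent with density $q(y)=8\cos^2(4\pi y)$ on $[-1/8,1/8]$. Set

$$
\theta^\pm=u\pm\beta\sigma,\qquad\tau=f[\theta^+,\theta^-].
$$

All coordinates of $\theta^\pm$ have absolute value at most $1/6$.

On $S_j$, let $\mu_0=-(p_+\theta^+_j+p_-\theta^-_j)$, and let $\mu_0=0$ outside $S$. Put $\mu_t=\mu_0+\tau_t$. Then $|\mu_t|\le1/3$ and $\mathbb E[Y\mid X]=0$. On $S_j$,

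$$
|\mu_0|\le\frac{1-r_0}{6},\qquad \mu_k=r_0\theta_j^\pm\pm2\beta p_\mp\sigma_j\quad(k\in I_\pm).\tag{12}
$$

Write $q_\pm(y)=q(y\mp\beta)$. The function $\sqrt q$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $16\pi^2$. Hence

$$
\int(\sqrt{q_+}-\sqrt{q_-})^2\le4\beta^2\cdot16\pi^2\le640\beta^2.\tag{13}
$$

In particular,

$$
\mathbb E\big[\mathbb E[\sigma_j\mid\theta^+_j]^2\big]=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le640\beta^2.\tag{14}
$$

**The decoys.** Let $J+1=\lfloor e^{D/2}\rfloor$. Draw two sets $H^+$ and $H^-$, each of $J$ vectors, as follows.

- In version I, each element of $H^\pm$ is $u'\pm\beta\sigma'$, with fresh independent copies $u'$ and $\sigma'$.
- In version II, each element of $H^\pm$ is $u'\pm\beta\sigma$, with a fresh copy $u'$ and the true $\sigma$.

Define

$$
\mathcal F=\big\{f[a^+,a^-]:\ a^+\in H^+\cup\{\theta^+\},\ a^-\in H^-\cup\{\theta^-\}\big\}.
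$$

Then $\tau\in\mathcal F$ and $|\mathcal F|\le e^D$. For $K=2$, this is a product class.

Any objective $\sum_i\varphi_i(f(x_i,t_i))$ is the sum of a function of $a^+$ and a function of $a^-$. The base-learner minimizes each separately and breaks ties lexicographically.

### Step 3. The base-learner never returns the true effects

Fix a meta-learner and its random seed. Call the *decoy run* its execution when the two minimizations are over $H^+$ and $H^-$ only.

Let $B_+$ be the event that $\theta^+$ is returned in the execution that uses $H^+\cup\{\theta^+\}$ and $H^-$. Define $B_-$ symmetrically. Outside $B_+\cup B_-$, the real run equals the decoy run. Indeed, at the first call where they differ, the real run returns $\theta^+$ or $\theta^-$. The corresponding mixed execution submits the same call and returns the same vector.

Let $\Omega$ be the event that no cell contains two of the $X_i$. Its complement has probability at most $n^2/M$.

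The event $B_+$ is determined by the data, the decoys and $\theta^+$. Let $\mathbb P_0$ be the law of these variables when $\theta^+$ is replaced by a fresh copy, with the data and decoys unchanged. In version I the copy is independent of everything else. In version II it is $u'+\beta\sigma$, and we include $\sigma$ among the variables.

Under $\mathbb P_0$, condition on the data, on $H^-$ and, in version II, on $\sigma$. The $J+1$ vectors in $H^+\cup\{\theta^+\}$ are then independent, identically distributed and almost surely distinct. The execution depends only on their unordered set and returns at most $Q$ of them. By symmetry,

$$
\mathbb P_0(B_+)\le Q/(J+1).\tag{15}
$$

We now bound the second moment of the likelihood ratio $W=d\mathbb P/d\mathbb P_0$ on $\Omega$. Given the covariates, $W$ is a product of independent factors, one for each observation in $S$.

*Version I.* The factor of an observation $(x,t,y)$ is $1+y\,\mathbb E[\mu_t(x)\mid\theta^+]$, and $y$ is a uniform sign under $\mathbb P_0$. Its second moment given $x$ is $1+\chi(x)$. By (12) and (14),

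$$
\begin{aligned}
\chi(x)&=\sum_tr_t\,\mathbb E\big[\mathbb E[\mu_t(x)\mid\theta^+]^2\big]\\
&\le\frac{r_0(1-r_0)^2+2r_0^2(1-r_0)}{36}+8\beta^2\cdot640\beta^2\,(p_+p_-^2+p_-p_+^2)\\
&\le\frac U{18}+2560\beta^4(V-U).
\end{aligned}
$$

By (11) and the choice of $\beta$, we have $n\,\mathbb E[\chi\mathbf 1_S]\le D/8$.

*Version II.* The factor is $(1+y\mu_t)/(1+y\bar\mu_t)$, where $\bar\mu_t=\mathbb E[\mu_t(x)\mid\sigma]$. On $S_j$, the difference $\mu_t-\bar\mu_t$ equals $-(1-r_0)u_j$ for $t=0$ and $r_0u_j$ otherwise. The second moment given $x$ is $1+\chi(x)$, with

$$
\chi(x)=\sum_tr_t\,\mathbb E\frac{(\mu_t-\bar\mu_t)^2}{1-\bar\mu_t^2}\le\frac98\cdot\frac U{64}.
$$

Again $n\,\mathbb E[\chi\mathbf 1_S]\le D/8$.

In both versions,

$$
\mathbb E_0[W^2\mathbf 1_\Omega]\le(1+\mathbb E[\chi\mathbf 1_S])^n\le e^{D/8}.
$$

By the Cauchy–Schwarz inequality, (15), $Q\le e^{D/8}$ and $D\ge40$,

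$$
\mathbb P(B_+\cap\Omega)\le\Big(\frac{e^{D/8}Q}{J+1}\Big)^{1/2}\le\sqrt2\,e^{-D/8}\le0.01 .
$$

The same bound holds for $B_-$. For large $M$, the real run therefore equals the decoy run with probability at least $0.97$.

### Step 4. The decoys do not reveal the contrast

Put $\nu_j=\mathbb E[p_+p_-\mathbf 1_{S_j}]\le1/M$ and $N=\sum_j\nu_j$, so that $G/4\le N\le1$.

Fix a sequence of $Q$ pairs of decoy indices. Feed these decoys to the meta-learner as its answers, whatever its calls. The signs $\hat\sigma_j$ of its output, defined as in (10), then depend only on the data and on at most $2Q$ fixed decoys.

Condition on the data, and call a cell *empty* if it contains no $X_i$. On the empty cells, the signs and decoy coordinates keep their prior law and are independent across cells. Given the selected decoys, the signs $\sigma_j$ of empty cells remain independent. The posterior of $\sigma_j$ depends only on the $j$-th coordinates of those decoys. Let $e_j$ be the smaller of its two posterior probabilities.

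In version I, $e_j=1/2$. In version II, (13) shows that the Hellinger affinity between the laws of these coordinates under $\sigma_j=1$ and $\sigma_j=-1$ is at least

$$
(1-320\beta^2)^{2Q}\ge0.936 .
$$

Le Cam's inequality states that $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$ for any two densities (Tsybakov, 2009, Lemma 2.3). It gives $\mathbb Ee_j\ge0.936^2/4>1/5$.

Let $\Sigma=\sum_{j\text{ empty}}\nu_j\mathbf 1\{\hat\sigma_j\ne\sigma_j\}$. Condition first on the selected decoys and then average over them. For every $a>0$,

$$
\mathbb E[e^{-a\Sigma}\mid\text{data}]\le\prod_{j\text{ empty}}\Big(1-\tfrac15\big(1-e^{-a\nu_j}\big)\Big).
$$

The right side is the Laplace transform of a weighted sum of independent Bernoulli$(1/5)$ variables, so Hoeffding's lower-tail bound applies to $\Sigma$.

For large $M$, the empty cells have total weight at least $N-n/M\ge3N/4$. Also $\sum_j\nu_j^2\le1/M$. Therefore

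$$
\mathbb P(\Sigma\le N/10)\le\exp\big(-2M(N/20)^2\big)=\exp(-MN^2/200).
$$

The answers in the decoy run form one of at most $J^{2Q}$ such sequences. Neither $J^{2Q}$ nor $N$ depends on $M$. By a union bound, for large $M$ the decoy run has $\Sigma>N/10$ with probability at least $0.99$.

### Step 5. Obtaining the error lower bound

Combine Steps 3 and 4 with (10), taking $b=2\beta$. With probability at least $0.96$, the real run satisfies

$$
\mathcal E(\hat f)\ge4\beta^2N/10\ge\beta^2G/10 .
$$

These bounds hold for every seed. The worst-case risk is at least the risk averaged over the random instance, so $\mathfrak M_Q\ge c\beta^2G$. Version I gives $c\sqrt{GD/n}$ and version II gives $cG/Q$. Since $\Gamma\le2G$, Theorem 5.2 follows. ∎
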